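\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}

\title{A No-Trade Argument for Strategic Negotiations\\ in Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who negotiate a network of contracts can profit by misstating their beliefs. Jalan and Chakrabarti showed that, under mean-variance utility, an agent's optimal negotiating position solves an explicit linear system, whichever other agents are strategic. The difficult step is to show that an agent's utility is strictly concave in her own position, and their proof of it is a spectral calculation. We replace that calculation with two observations. A truthful agent never has negative utility, and when all expected returns are zero, every nonempty network has negative total utility. This gives a short, self-contained proof of the full theorem. The same two observations show that the game always has exactly one Nash equilibrium.
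\end{abstract}

\section{Introduction}

Loans, swaps and supply agreements are negotiated between pairs of firms. A firm that understates the value of a contract may be offered a better price. However, the size of the contract then changes, and both parties rebalance their other contracts to control their risk. In this way, one false statement can alter every edge of the network.

Jalan and Chakrabarti~\cite{JC24} model this process as a game in which any set of agents may misreport expected returns. Their main theorem gives a linear system for an agent's optimal report, even when she is uncertain about the other reports. Their algorithm for finding Nash equilibria solves these systems jointly.

The linear system is a first-order condition, and it is easy to derive. The work lies in showing that it describes a maximum. At fixed prices an agent's utility is plainly concave in her contracts, but her report moves the prices too. As a result, the Hessian is a difference of two positive definite matrices, and its sign is not apparent. In~\cite{JC24}, the sign is found by computing the response of the network in an eigenbasis and bounding its spectrum. We therefore ask:
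\begin{center}
(Q1) Can optimality be proved without estimating how the network responds?
\end{center}
Even when each agent has a best response, the joint system could have no solution, or many. The algorithm of~\cite{JC24} allows for both outcomes, which prompts another question:
\begin{center}
(Q2) Can the Nash equilibrium fail to exist, or fail to be unique?
\end{center}

\noindent One argument answers both questions.

\medskip
\textbf{A simpler proof for optimal negotiating positions.}
We prove the main theorem of~\cite{JC24} under its original hypotheses (Theorem~\ref{thm:main}), including the concavity result on which it rests (Theorem~\ref{thm:concave}). The Hessian does not depend on the true beliefs, so we set them to zero. Then there are no gains from trade, and a lone liar must lose. This says exactly that the Hessian is negative definite.

\textbf{Existence and uniqueness of the equilibrium.}
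The matrix of the joint system does not depend on the true beliefs either. Setting them to zero again shows that this matrix is invertible (Theorem~\ref{thm:unique}). To our knowledge, this was not previously known for the model.

\section{Background and Related Work}\label{sec:background}

\textbf{Strategic network formation.}
The contract model is due to Jalan, Chakrabarti and Sarkar~\cite{JCS24}, and its strategic version to~\cite{JC24}. Jalan and Papachristou~\cite{JP25} derive a similar linear system for opinion dynamics. The only earlier proof of Theorem~\ref{thm:main} that we know of is in~\cite{JC24}, and it has four steps.
\begin{enumerate}
\item Diagonalize $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$, and find an entrywise formula for the response of an agent's contracts to her report.
\item Split a rescaled response matrix $R$ into a diagonal matrix and the solution of a Lyapunov equation. Bound both parts, the latter by Cauchy--Schwarz, to place the spectrum of $R$ in $(0,3/4)$.
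\item Show that the Hessian is congruent to $R^2-R$, and so is negative definite.
\item Expand the expected utility and set its gradient to zero.
\end{enumerate}
We keep the expansion in Step~4, which we rederive in condensed form as Lemma~\ref{lem:expand}. Steps~1--3 are replaced by Lemma~\ref{lem:notrade}.

\textbf{No-trade arguments.}
Adding up utilities so that payments cancel is a classical device of welfare economics. It is also classical that risk-averse agents will not all agree to leave an efficient allocation; see Milgrom and Stokey~\cite{MS82}. For the present model, \cite[Theorem~2]{JCS24} shows that stable networks are Pareto undominated, and Lemma~\ref{lem:notrade}(b) is a strict form of that fact for zero beliefs. Our contribution is to notice that this degenerate case controls the Hessian and the equilibrium system for all beliefs.

\textbf{Strategic risk sharing.}
Anthropelos~\cite{Ant12} finds a unique Nash equilibrium when mean-variance agents manipulate the intercepts of their demand functions in a central market. Malamud and Rostek~\cite{MR17} and Anthropelos and Kardaras~\cite{AK18} study traders with price impact who have access to different sets of assets. With exponential utility, a game of misreported beliefs can have several equilibria~\cite{Son26}. Our proofs use none of these results.

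\medskip\noindent
\textbf{Notation.}
Let $[n]=\{1,\dots,n\}$, and let $\be_i$ be the $i$th standard basis vector of $\RR^n$. We write $A\succ0$ for a symmetric positive definite matrix, $\otimes$ for the Kronecker product, and $\vc(X)$ for the stacked columns of $X$. The matrices $\Pi$ and $\Pi_k$ are defined by $\Pi\vc(X)=\vc(X^T)$ and $\Pi_k\vc(X)=X\be_k$ for $X\in\RR^{n\times n}$. The $n\times n$ blocks of an $n^2\times n^2$ matrix $Z$ are denoted $Z^{(k,j)}$.

\medskip\noindent
\textbf{Background: stable networks.}
A network on $n$ agents is a pair of real $n\times n$ matrices: contract sizes $W=W^T$ and prices $P=-P^T$. Agent $i$ holds the contracts $\bw_i=W\be_i$. She expects returns $\bmu_i\in\RR^n$ and has risk aversion $\gamma_i>0$. All agents use the same covariance matrix $\Sigma\succ0$. The utility of agent $i$ is
\begin{equation}\label{eq:utility}
g_i=\bw_i^T(\bmu_i-P\be_i)-\gamma_i\,\bw_i^T\Sigma\bw_i .
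\end{equation}
Let $M$ have columns $\bmu_i$, and let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$.

\begin{definition}[Stable network]\label{def:stable}
Let $M'\in\RR^{n\times n}$ have columns $\bmu_i'$. A network $(W,P)$ is stable for $M'$ if, for every $i$, the vector $\bw_i$ maximizes $\bv^T(\bmu_i'-P\be_i)-\gamma_i\bv^T\Sigma\bv$ over $\bv\in\RR^n$.
\end{definition}

Each $M'$ has exactly one stable network~\cite{JCS24}, and we recall why. Since $\gamma_i\Sigma\succ0$, stability means that $\bmu_i'-P\be_i=2\gamma_i\Sigma\bw_i$ for all $i$, that is,
\begin{equation}\label{eq:stable}
M'=P+2\Sigma W\Gamma .
\end{equation}
Adding the transpose gives $M'+M'^T=2(\Sigma W\Gamma+\Gamma W\Sigma)$. In vectorized form,
\begin{equation}\label{eq:L}
\vc(W)=L\vc(M'),\qquad L:=\tfrac12(K^{-1}+K^{-1}\Pi),\qquad K:=\Gamma\otimes\Sigma+\Sigma\otimes\Gamma\succ0 .
\end{equation}
So $M'$ determines $W$, and then $P$. Hence $(W,P)\mapsto P+2\Sigma W\Gamma$ is an injective linear map between spaces of dimension $n^2$, and is therefore bijective.

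\section{Strategic Negotiations}\label{sec:strategic}

This section states the game and the results of~\cite{JC24} that we reprove. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[The negotiation game $(M,\Gamma,\Sigma,S)$]
Let $S\subseteq[n]$ be the set of strategic agents. Each $k\in S$ privately picks a deviation $\bdelta_k\in\RR^n$, while $\bdelta_i=\bm0$ for $i\notin S$. Agent $i$'s negotiating position is $\bmu_i'=\bmu_i+\bdelta_i$. Let $\Delta$ have columns $\bdelta_i$. The outcome is the network $(W,P)$ that is stable for $M'=M+\Delta$, and each agent receives the utility~\eqref{eq:utility} computed from her true belief $\bmu_i$.
\end{definition}

\begin{theorem}[Strict concavity; {\cite[Theorem~3.2]{JC24}}]\label{thm:concave}
Fix arbitrary negotiating positions for all agents other than $k$. Then $g_k$ is quadratic in $\bmu_k'$, and its Hessian is negative definite. In particular, $g_k$ is bounded above as a function of $\bmu_k'$.
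\end{theorem}

The idea is that the quadratic part of $g_k$ is itself a utility. It is what $k$ receives when $M=0$ and she alone lies. Her lie creates contracts, and these carry risk without any return, so the total utility is negative. The truthful agents bear none of this loss, because they could have declined to trade. So the loss falls on $k$.

The optimal position is expressed through the following coefficients from~\cite{JC24}.

\begin{definition}\label{def:T}
For $k\in[n]$, write $A_k=L^{(k,k)}$, and set
\begin{align*}
T^{(k,k)}&=A_k+A_k^T-2\gamma_kA_k^T\Sigma A_k,\\
T^{(k,j)}&=(I-2\gamma_kA_k^T\Sigma)L^{(k,j)}\qquad(j\ne k),\\
\by_k&=\tfrac12(2\gamma_kA_k^T\Sigma-I)\,\Pi_kK^{-1}\vc(M+M^T).
\end{align*}
\end{definition}

The blocks $T^{(k,j)}$ depend only on $\Gamma$ and $\Sigma$, while $\by_k$ is linear in $M$.

\begin{theorem}[Optimal negotiating position; {\cite[Theorem~3.7]{JC24}}]\label{thm:main}
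Let $k\in S$, and let the positions of the agents in $S\setminus\{k\}$ have any joint distribution $\mathcal D_k$ with finite first and second moments. Then $\bdelta_k$ maximizes $\EE_{\mathcal D_k}[g_k]$ if and only if
\begin{equation}\label{eq:opt}
T^{(k,k)}\bdelta_k+\sum_{j\in S\setminus\{k\}}T^{(k,j)}\,\EE_{\mathcal D_k}[\bdelta_j]=\by_k .
\end{equation}
This equation has exactly one solution $\bdelta_k$.
\end{theorem}

\section{Equilibria for Multiple Strategic Actors}

A mixed strategy is a random deviation with finite second moments, drawn independently of the other agents' deviations. It is pure if it is almost surely constant. A Nash equilibrium is a choice of strategies for the agents in $S$ such that none of them can raise her expected utility by changing only her own.

Let $T_S$ be the square matrix with blocks $T^{(k,j)}$ for $k,j\in S$. Let $\bdelta_S$ and $\by_S$ stack the vectors $\bdelta_k$ and $\by_k$ for $k\in S$.

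\begin{corollary}[Nash equilibria; {\cite[Corollaries~3.8 and~3.9]{JC24}}]\label{cor:nash}
Every Nash equilibrium is pure, and the equilibria are exactly the solutions of $T_S\bdelta_S=\by_S$.
\end{corollary}

Algorithm~1 of~\cite{JC24} returns the solution set of this system, or reports that it is empty. A second use of the no-trade argument shows that the set is always a single point.

\begin{theorem}[Unique equilibrium]\label{thm:unique}
For every nonempty $S\subseteq[n]$, the matrix $T_S$ is invertible. Hence the game $(M,\Gamma,\Sigma,S)$ has exactly one Nash equilibrium, namely $\bdelta_S=T_S^{-1}\by_S$.
\end{theorem}

\section{Conclusions and Future Work}

The true beliefs enter the equilibrium system only through its right-hand side. So its matrix can be studied in the game with zero beliefs, where nobody can gain from trade. This gives the optimal negotiating positions of~\cite{JC24} without spectral estimates, and shows that their algorithm always returns one equilibrium.

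The reduction to zero beliefs relies on the network being linear in the reports. Linearity is lost if agents can also misreport their risk aversions or covariances. Whether a comparably short analysis exists for those games is a question for future work.

\appendix

\section{Proofs and Additional Results}\label{app:proofs}

Throughout, $(W,P)$ is the stable network for $M+\Delta$, and $g_i$ is agent $i$'s true utility there.

\subsection{Proof of Theorem~\ref{thm:concave}}

The first lemma contains the two observations behind the proof.

\begin{lemma}[No trade]\label{lem:notrade}
\textup{(a)} If $\bdelta_i=\bm0$, then $g_i\ge0$, whatever the other agents report.
\textup{(b)} If $M=0$ and $g_i\ge0$ for all $i\in[n]$, then $W=0$.
\end{lemma}

\begin{proof}
(a) By Definition~\ref{def:stable}, $\bw_i$ maximizes agent $i$'s true utility at the prices $P$, and $\bv=\bm0$ gives utility $0$.

(b) Since $W$ is symmetric and $P$ is skew-symmetric, $\sum_i\bw_i^TP\be_i=\sum_{i,j}W_{ji}P_{ji}=0$. Summing~\eqref{eq:utility} therefore gives $0\le\sum_ig_i=-\sum_i\gamma_i\bw_i^T\Sigma\bw_i$. As $\gamma_i\Sigma\succ0$, every $\bw_i$ is zero.
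\end{proof}

The second lemma identifies the coefficients in Definition~\ref{def:T}.

\begin{lemma}[Expansion of the utility]\label{lem:expand}
For $k\in S$, let $\bu_k=\Pi_kL\vc(M)+\sum_{j\in S\setminus\{k\}}L^{(k,j)}\bdelta_j$. Then
\begin{equation}\label{eq:expand}
g_k=\gamma_k\bu_k^T\Sigma\bu_k+\bdelta_k^T\Big(\by_k-\sum_{j\in S\setminus\{k\}}T^{(k,j)}\bdelta_j\Big)-\tfrac12\,\bdelta_k^TT^{(k,k)}\bdelta_k .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:stable}, $\bmu_k-P\be_k=2\gamma_k\Sigma\bw_k-\bdelta_k$. By~\eqref{eq:L}, $\bw_k=\bu_k+A_k\bdelta_k$. Substituting these in turn into~\eqref{eq:utility},
\begin{align*}
g_k&=\gamma_k\bw_k^T\Sigma\bw_k-\bdelta_k^T\bw_k\\
&=\gamma_k\bu_k^T\Sigma\bu_k+\bdelta_k^T(2\gamma_kA_k^T\Sigma-I)\bu_k-\bdelta_k^T(A_k-\gamma_kA_k^T\Sigma A_k)\bdelta_k .
\end{align*}
Since $L\vc(M)=\frac12K^{-1}\vc(M+M^T)$, this matches~\eqref{eq:expand} term by term.
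\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Take $S=[n]$, so that the other positions are arbitrary. By~\eqref{eq:expand}, $g_k$ is quadratic in $\bdelta_k=\bmu_k'-\bmu_k$, and its Hessian is the symmetric matrix $-T^{(k,k)}$. This matrix depends only on $\Gamma$ and $\Sigma$, so we may test it on any $M$ and $\Delta$.

Suppose that $\bd^TT^{(k,k)}\bd\le0$, and take $M=0$ and $\Delta=\bd\be_k^T$. Then~\eqref{eq:expand} gives $g_k=-\frac12\bd^TT^{(k,k)}\bd\ge0$, and Lemma~\ref{lem:notrade}(a) gives $g_i\ge0$ for all $i\ne k$. So $W=0$ by Lemma~\ref{lem:notrade}(b), and~\eqref{eq:stable} becomes $\bd\be_k^T=P$. A skew-symmetric matrix with at most one nonzero column is zero, so $\bd=\bm0$. Hence $T^{(k,k)}\succ0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take expectations in~\eqref{eq:expand}, which the moment assumption permits. For a finite constant $c$ that does not depend on $\bdelta_k$,
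\begin{equation}\label{eq:expected}
\EE_{\mathcal D_k}[g_k]=c+\bdelta_k^T\Big(\by_k-\sum_{j\in S\setminus\{k\}}T^{(k,j)}\,\EE_{\mathcal D_k}[\bdelta_j]\Big)-\tfrac12\,\bdelta_k^TT^{(k,k)}\bdelta_k .
\end{equation}
Since $T^{(k,k)}\succ0$, this function of $\bdelta_k$ has exactly one critical point, which is its unique maximizer. The equation for the critical point is~\eqref{eq:opt}.
\end{proof}

This completes the proof of the main theorem. The remaining subsections give its consequences.

\subsection{Proofs of Corollary~\ref{cor:nash} and Theorem~\ref{thm:unique}}

\begin{proof}[Proof of Corollary~\ref{cor:nash}]
By independence, a mixed strategy earns agent $k$ the average of~\eqref{eq:expected} over her own randomization. So it is optimal exactly when it equals the unique maximizer almost surely. Thus every equilibrium is pure. For pure strategies, the equations~\eqref{eq:opt} for $k\in S$ read $T_S\bdelta_S=\by_S$.
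\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Suppose that $T_S\bdelta_S=\bm0$. By Corollary~\ref{cor:nash}, $\bdelta_S$ is a Nash equilibrium of the game with $M=0$. By Lemma~\ref{lem:notrade}(a), the agents outside $S$ have nonnegative utility there. So do the agents in $S$, since each of them could report truthfully. Lemma~\ref{lem:notrade}(b) gives $W=0$, so every utility is $0$.

For each $k\in S$, the truthful report earns at least $0$, and so it is also a best response. Best responses are unique by Theorem~\ref{thm:main}, so $\bdelta_k=\bm0$. Thus the square matrix $T_S$ has trivial kernel and is invertible. Corollary~\ref{cor:nash} now gives the unique equilibrium for every $M$.
\end{proof}

\subsection{Extension to Uncertain Beliefs}

The appendix of~\cite{JC24} also considers agents who do not know $M$. Each $k\in S$ has her own distribution for $M$, with finite second moments, and chooses a fixed deviation $\bdelta_k$. Identity~\eqref{eq:expand} holds for every realization of $M$, and $\bu_k$ and $\by_k$ are affine in $M$. Taking expectations therefore gives Theorem~\ref{thm:main} and Corollary~\ref{cor:nash} with $\by_k$ replaced by its mean under agent $k$'s distribution. The matrix $T_S$ is unchanged, so this game also has exactly one Nash equilibrium.

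\end{document}
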